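\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{url}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Smooth-Stability Generalization Bounds\\ from One Negative Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Elmecker-Plakolm and Wicker that the smooth stability of a learning algorithm, evaluated on a single sample, bounds its expected generalization gap with high probability. The original proof takes logarithms and makes two concentration arguments, one with McDiarmid's inequality and one with a Doob martingale and Hoeffding's lemma. We replace both with one bound on a negative moment of the smooth stability itself. For one training point, this bound compares three values of a concave function. For $n$ points, it follows by averaging out the points one at a time. Markov's inequality then gives the theorem with its original hypotheses and constants. No other tail bound is used.
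\end{abstract}

\section{Introduction}

A learning algorithm whose output barely depends on any one training example has, on average, nearly the same loss on fresh data as on its training data. This principle of \emph{algorithmic stability} underlies many generalization bounds \citep{bousquet2002,hardt2016}. Its classical forms concern all datasets, or an average over an unknown distribution, whereas a practitioner holds one dataset. \citet{ew2026} bridge this difference with a smooth envelope $B_\beta^*(S)$ of the stability at $S$, which formal verification can bound from above. Their main theorem says that the envelope at the observed sample, multiplied by an explicit factor, is likely to exceed the expected gap.

In this work, we ask how little is needed to prove that theorem. The expected gap is at most the mean of $B_\beta^*$, so the task is to show that $B_\beta^*$ rarely falls far below its mean. The original proof does this indirectly. It introduces the geometric mean $\exp(\E\log B_\beta^*)$ and compares it first with the observed value and then with the arithmetic mean. Each comparison is a concentration argument for $\log B_\beta^*$.

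The geometric mean can be left out. Replacing one example changes $B_\beta^*$ by a factor of at most $e^\beta$, and \emph{this property survives ordinary averaging over a coordinate}. We can therefore induct on the envelope itself and bound the moments of the ratio $\E[B_\beta^*]/B_\beta^*$, which is the quantity the theorem concerns. The whole argument consists of one second derivative, Fubini's theorem and Markov's inequality.

\section{Related Works}\label{sec:related}

\paragraph{Algorithmic Stability Bounds.}
The exchange of a training point with a fresh point, used in Proposition~\ref{prop:envelope}, is standard \citep{bousquet2002,shalev2010}. The envelope is the smooth sensitivity construction of \citet{nissim2007}. Its application to stability, the definitions in Section~\ref{sec:prelim}, and the statements of Proposition~\ref{prop:envelope} and Theorem~\ref{th:main} are due to \citet{ew2026}.

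\paragraph{Concentration on Product Spaces.}
Induction on coordinates for a product of two integrals is the method of \citet{maurey1991} and \citet{talagrand1995}. The closest precedent for our argument is Section~2.2 of Talagrand's paper, which bounds exponential moments of the Hamming distance to a set. His one-coordinate inequality (Lemma~2.2.2 with the proof of Proposition~2.2.1) is the case $n=1$ of our Lemma~\ref{lem:moment} in other notation. His Corollary~2.2.3, applied to a sublevel set of $B_\beta^*$, would also yield Theorem~\ref{th:main}. Bounding the second derivative of a log-moment function is the idea behind the lemma of \citet{hoeffding1963}; see \citet[Lemma~2.2]{blm2013}. \citet{milman2020} derives moment comparisons for log-Lipschitz functions on general spaces from concentration and functional inequalities.

\paragraph{Differential Privacy.}
The case $n=1$ of Lemma~\ref{lem:moment} is also known as the fact that $\beta$-bounded-range mechanisms satisfy $\beta^2/8$-zero-concentrated differential privacy, which \citet{cesar2021} and \citet{rogers2021} deduce from Hoeffding's lemma. Our final use of Markov's inequality is the calculation by which \citet{bun2016} convert that notion to approximate differential privacy.

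\section{Preliminaries}\label{sec:prelim}

We work in the setting of \citet{ew2026}. A sample $S=(z_1,\ldots,z_n)$ consists of independent draws from a distribution $\cD$ on $\cZ$. An algorithm, with its internal randomness fixed, returns the hypothesis $\cA_S$. For a real-valued loss $\ell$, the two risks are
\[
R(\cA_S)=\E_{z\sim\cD}\ell(\cA_S,z),
\qquad
\hat R_S(\cA_S)=\frac1n\sum_{i=1}^n\ell(\cA_S,z_i).
\]
We write $S^{i\leftarrow w}$ for $S$ with its $i$th entry replaced by $w$, and $d$ for Hamming distance. We keep their standing conventions that functions and suprema are measurable and that the expected losses exist.

\subsection{Stability at a Dataset}

\begin{definition}[Dataset-Specific Stability]
The uniform and on-average stabilities at $S$ are, respectively,
\begin{align*}
\bar\epsilon(S)&:=\sup_{i,w,z}\bigl|\ell(\cA_S,z)-\ell(\cA_{S^{i\leftarrow w}},z)\bigr|,\\
\hat\epsilon(S)&:=\max_i\E_{z\sim\cD}\sup_{w}\bigl[\ell(\cA_S,z)-\ell(\cA_{S^{i\leftarrow w}},z)\bigr].
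\end{align*}
\end{definition}

Note that $0\le\hat\epsilon\le\bar\epsilon$, the first inequality coming from the choice $w=z_i$. Below, $\epsilon$ stands for either one.

\begin{definition}[Smooth Stability]
For $\beta>0$, set
\[
B_\beta^*(S):=\sup_{S^\star\in\cZ^n}\epsilon(S^\star)\,e^{-\beta d(S,S^\star)}.
\]
\end{definition}

\section{Generalization Bounds from One Negative Moment}

Only two features of the envelope matter, and we record them first. All proofs are given in full in Appendix~\ref{app:proofs}.

\begin{proposition}[Properties of the Envelope]\label{prop:envelope}
For either choice of $\epsilon$:
\begin{enumerate}
\item \textbf{Control of the Gap:} $\E_S[R(\cA_S)-\hat R_S(\cA_S)]\le\E_S[B_\beta^*(S)]$.
\item \textbf{Bounded Ratios:} $B_\beta^*(S)\le e^\beta B_\beta^*(S')$ whenever $d(S,S')\le1$.
\end{enumerate}
\end{proposition}

\subsection{Bounded Ratios Yield Generalization Guarantees}

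A positive function with a small negative moment is seldom small. Jensen's inequality gives $\E[f^{-t}]\ge(\E f)^{-t}$ for $t>0$, and we need the opposite direction. With bounded ratios, it holds at the cost of a fixed factor per coordinate.

\begin{lemma}[Reverse Jensen Inequality]\label{lem:moment}
Let $f:\cZ^n\to(0,\infty)$ satisfy $f(S)\le e^\beta f(S')$ whenever $d(S,S')\le1$. Then for every $t>0$, with expectations under $\cD^n$,
\begin{equation}\label{eq:moment}
\E[f^{-t}]\le C^{\,n}\,(\E f)^{-t},
\qquad\text{where } C:=e^{t(t+1)\beta^2/8}.
\end{equation}
\end{lemma}

The lemma is already centered at the mean that appears in Proposition~\ref{prop:envelope}. Markov's inequality, applied once, now gives Theorem~1 of \citet{ew2026}.

\begin{theorem}[Generalization from Smooth Stability]\label{th:main}
Fix $\beta>0$ and $\delta\in(0,1)$ before drawing $S_{\mathrm{obs}}\sim\cD^n$, and suppose that $B_\beta^*$ is positive and finite. Then, with probability at least $1-\delta$,
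\begin{equation}\label{eq:main}
\E_S[R(\cA_S)-\hat R_S(\cA_S)]
\le B_\beta^*(S_{\mathrm{obs}})\,
\exp\!\left(\beta\sqrt{\frac n2\log\frac1\delta}+\frac{n\beta^2}{8}\right).
\end{equation}
On the same event, the inequality holds with any upper bound on $B_\beta^*(S_{\mathrm{obs}})$ in its place.
\end{theorem}

The last sentence is what certification requires. If a verifier shows that $\epsilon\le U_k$ within distance $k$ of $S_{\mathrm{obs}}$ for each $0\le k\le n$, then $\max_k U_ke^{-\beta k}$ is such an upper bound. The certified bounds of \citet{ew2026} therefore carry over unchanged.

\subsection{Comparison with Earlier Arguments}

\paragraph{The Martingale Route.}
The original proof cites the inequality of \citet{mcdiarmid1989} for the lower tail of $\log B_\beta^*$. It then builds the Doob martingale of $\log B_\beta^*$, bounds the conditional ranges of its increments, and iterates Hoeffding's lemma to control $\E[B_\beta^*]$. One can shorten this by using the exponential-moment form of McDiarmid's inequality twice, at exponents $1$ and $-t$. That version still needs Hoeffding's lemma and the martingale, and it introduces $\E\log B_\beta^*$ only to cancel it. Our proof handles both exponents in one concavity statement. It has no centering term, no increments and no second estimate, and it proves everything it uses beyond elementary calculus and the inequalities of Fubini--Tonelli and Markov.

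\paragraph{The Isoperimetric Route.}
Talagrand's argument also avoids the geometric mean. Its one-coordinate step reduces to two-valued functions by an extreme-point argument and then differentiates the resulting explicit expression twice. Its induction tracks both the sections and the projection of a set, and one must afterwards pass from sets back to $B_\beta^*$. We need no reduction to two values and no sets, and our inductive step is one line.

\paragraph{Limitations.}
Our contribution is the proof, not a new inequality. Lemma~\ref{lem:moment} also follows from the two uses of McDiarmid's moment bound just described, and its ingredients have the precedents listed in Section~\ref{sec:related}. In particular, the second-derivative estimate behind Hoeffding's lemma remains, as the one analytic step. As in the original theorem, the guarantee concerns the expected gap and a value of $\beta$ fixed in advance.

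\section{Conclusion}

Smooth stability is defined through ratios, and its generalization guarantee is most easily proved through ratios as well. Since averaging preserves bounded ratios, an inequality for one training point extends immediately to the whole sample. The proof uses only the two properties in Proposition~\ref{prop:envelope}, so it applies to any other positive, finite certificate that has them.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:envelope}}
\begin{proof}
Draw $z\sim\cD$ independently of $S$. The pairs $(S,z_i)$ and $(S^{i\leftarrow z},z)$ have the same law, so
\[
\E_S[R(\cA_S)-\hat R_S(\cA_S)]
=\frac1n\sum_{i=1}^n\E_{S,z}\bigl[\ell(\cA_S,z)-\ell(\cA_{S^{i\leftarrow z}},z)\bigr]
\le\E_S[\hat\epsilon(S)].
\]
Since $\hat\epsilon\le\epsilon\le B_\beta^*$ (take $S^\star=S$), the first claim follows. For the second, $d(S',S^\star)\le d(S,S^\star)+1$, so each term in the supremum defining $B_\beta^*(S)$ is at most $e^\beta$ times the corresponding term for $S'$.
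\end{proof}

\subsection{Proof of Lemma~\ref{lem:moment}}
\begin{proof}
Any two values of $f$ are within a factor $e^{n\beta}$. Hence $\log f$ is bounded, all moments of $f$ are finite, and we may differentiate under expectations. We induct on $n$.

\emph{One coordinate.}
Here $\log f$ ranges over an interval of length at most $\beta$. Eq.~\ref{eq:moment} is unaffected by rescaling $f$, so assume $|\log f|\le\beta/2$. The function $M(s):=\E[f^s]$ then satisfies
\[
(\log M)''\le\frac{M''}{M}=\frac{\E[f^s(\log f)^2]}{\E[f^s]}\le\frac{\beta^2}{4}.
\]
Thus $\varphi(s):=\log M(s)-\beta^2s^2/8$ is concave, with $\varphi(0)=0$. Concavity at the points $-t<0<1$ gives $\varphi(-t)+t\varphi(1)\le0$. This says $M(-t)M(1)^t\le C$, which is Eq.~\ref{eq:moment}.

\emph{More coordinates.}
Let $g(z_1,\ldots,z_{n-1}):=\E_{z_n}f(z_1,\ldots,z_n)$. Averaging the hypothesis on $f$ over $z_n$ shows that $g$ satisfies it too. Apply the one-coordinate case in $z_n$ with the other entries fixed, and then the induction hypothesis to $g$:
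\[
\E[f^{-t}]\le C\,\E[g^{-t}]\le C^{\,n}(\E g)^{-t}=C^{\,n}(\E f)^{-t}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
\begin{proof}
Put $\rho:=n\beta^2/8$ and choose $t>0$ with $e^{-\rho t^2}=\delta$. The exponential factor in Eq.~\ref{eq:main} is then $K:=e^{\rho(2t+1)}$. Write $B:=B_\beta^*(S_{\mathrm{obs}})$. By Proposition~\ref{prop:envelope}, Eq.~\ref{eq:main} can fail only if $\E B>KB$, and Lemma~\ref{lem:moment} applies to $B_\beta^*$. Markov's inequality gives
\[
\Pr(\E B>KB)\le K^{-t}(\E B)^t\,\E[B^{-t}]
\le e^{-\rho t(2t+1)}\,e^{\rho t(t+1)}=e^{-\rho t^2}=\delta.
\]
Finally, Eq.~\ref{eq:main} remains true when $B$ is increased.
\end{proof}

\end{document}
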